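# Large-Scale KL Control without Bellman Error Terms: Competing with a Nearly Optimal Log-Linear Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider acyclic total cost Markov decision problems with a Kullback–Leibler control cost and a $d$-dimensional family of log-linear policies. The performance bound of Abbasi-Yadkori, Bartlett, Chen and Malek (2015) contains a distribution mismatch term and two Bellman error terms. It can grow linearly with the horizon even when the family contains the optimal policy. We remove all three terms for every comparator that is within $c/(\Gamma^2d)$ of optimal from all states. Here $c$ is an absolute constant and $\Gamma$ bounds how much the policies' normalizing constants vary over the family. This threshold does not depend on the horizon or the costs, and the features need not approximate any value function. Our randomized algorithm uses polynomially many model queries, arithmetic operations and convex programs, whatever the number of states, and returns a history-dependent policy. For $\Gamma\ge4$, a query lower bound shows that the threshold is optimal up to a squared logarithmic factor.

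## 1. Introduction

When a Markov decision process (MDP) has too many states for dynamic programming, a natural goal is to do as well as the best policy in a small family. Abbasi-Yadkori et al. (2015) pursued this goal for problems in which the controller pays the Kullback–Leibler (KL) divergence between its transitions and fixed passive dynamics (Kappen, 2005; Todorov, 2006). Their policies are greedy with respect to log-linear value functions, and their algorithm solves a convex program.

Their main theorem compares the computed policy with any member of the family, up to three error terms. One depends on the distance between a user-chosen sampling distribution and the trajectory distribution of the output. The other two are Bellman errors of the comparator. The theorem therefore needs the family to contain a good *value function*, which asks much more than that it contain a good *policy*.

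We show that a sufficiently good policy is enough. Call the largest suboptimality of a policy, over all starting states, its *gap*. Theorem 1 gives an algorithm that, with high probability, comes within any $\epsilon>0$ of every policy in the family with gap at most $c/(\Gamma^2d)$. It runs in polynomial time given a convex programming solver. Its output is also no worse than a supplied baseline, so the earlier guarantee can be kept when all gaps are large. Theorem 2 shows that, for $\Gamma\ge4$ and $d\ge100b^2$, competing with a policy of gap $O(b^2/(\Gamma^2d))$ can require $\Omega(2^b)$ queries.

Most guarantees for large MDPs, including those for approximate linear programming (de Farias & Van Roy, 2003), depend on value approximation. For KL control, backtracking (Sinclair & Jerrum, 1989; Rohatgi et al., 2025) and sequential Monte Carlo (Zhu & Lu, 2026; Golowich et al., 2026) tolerate sizeable errors, but must be given an approximate value function. Hong et al. (2026) allow a misspecified class of value functions and pay for the error in approximating Bellman backups. Section 2.1 gives problems that Theorem 1 solves although accurate log-linear value approximation needs exponentially many features.

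For general policy classes, learning can take exponentially many simulator calls even when the class contains an optimal policy (Krishnamurthy et al., 2025). Optimizing over mixtures of base policies is computationally hard (Banijamali et al., 2019). The closest positive result we know is that of Foster et al. (2025), for KL-regularized problems whose optimal policy is exactly a linear softmax policy. We study a different family, allow misspecification measured by performance alone, and determine up to logarithms how much can be tolerated.

Several of our tools are borrowed. Restarting from an uncertain state is standard in planning with a simulator (Yin et al., 2022; Mhammedi et al., 2024). Our sampler is the budgeted rejection sampler of Verine et al. (2024), and our ellipsoid argument is of the kind used by Fogel & Huang (1982). Lemma 3 uses the blocking idea of Khas'minskii (1959). Lemma 5 is an elementary Hellinger process inequality (see Jacod & Shiryaev, 2003), and Foster et al. (2024) used trajectory Hellinger distance to avoid horizon factors in imitation learning. The lower bound uses nearly orthogonal vectors, as in Du et al. (2020) and Lattimore et al. (2020).

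### 1.1. Notation

The $i$th row of a matrix $M$ is $M(i,:)$, and $\|w\|_\Lambda^2=w^\top\Lambda w$. For distributions $p,p'$, let $h^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. We use the standard facts that $h$ is a metric, that $h^2(p,p')\le \mathrm{KL}(p\|p')$, and that $|p(E)-p'(E)|\le h(p,p')$ for every event $E$.

## 2. Total Cost Problems

Let $\mathcal X$ be a finite state space with passive dynamics $P_0$ and state cost $q\ge0$. Every state is reachable from the starting state $x_1$ and has at most $A$ successors. There is an absorbing state $z$ with $q(z)=0$, and every trajectory reaches it within $H$ transitions. We write $\mathcal T_x$ for the set of trajectories from $x$ to $z$. Sums over the states of a trajectory omit $z$.

At state $x$, the controller chooses a next-state distribution $p$ and pays $q(x)+\mathrm{KL}(p\|P_0(x,:))$. We identify a policy started at $x$, possibly history-dependent, with its distribution $P$ on $\mathcal T_x$. Let $\gamma(T)=P_0(T)\exp(-\sum_{y\in T}q(y))$. By the chain rule, the total cost is

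$$J_P(x)=\sum_{T\in\mathcal T_x}P(T)\log\frac{P(T)}{\gamma(T)}=J^*(x)+\mathrm{KL}(P\|P^*), \tag{1}$$

where $J^*(x)=-\log\sum_{T\in\mathcal T_x}\gamma(T)$ is the optimal cost and $P^*=e^{J^*(x)}\gamma$ is the optimal policy.

Let $\Psi$ be an $|\mathcal X|\times d$ feature matrix with rows of Euclidean norm at most one. Let $\mathcal W\subset\mathbb R^d$ be a compact convex set of vectors of norm at most $D$. As in Abbasi-Yadkori et al. (2015), assume $\Psi(x,:)w\ge g>0$ for all $x$ and all $w\in\mathcal W$. The value function $J_w=-\log\Psi w$ has greedy policy

$$P_w(x,x')=\frac{P_0(x,x')\Psi(x',:)w}{Z_w(x)},\qquad Z_w(x)=P_0(x,:)\Psi w .$$

The Bellman operator acts by $LJ_w=q-\log Z_w$. Put $B_w(T)=\sum_{x\in T}|J_w-LJ_w|(x)$.

Theorem 1 of Abbasi-Yadkori et al. (2015) concerns an $\epsilon$-optimal solution $\widehat w$ of their convex program, with trajectory distribution $v$ and penalty $\beta\ge e^{\max q}/g$. With $l_w=\min(J_w,LJ_w)$, it states that for all $w\in\mathcal W$,

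$$\begin{aligned}J_{P_{\widehat w}}(x_1)-J_{P_w}(x_1)\le{}&\epsilon+\|P_{\widehat w}-v\|_1\max_TB_{\widehat w}(T)+\sum_TP_w(T)B_w(T)\\&+\beta\sum_Tv(T)\sum_{x\in T}e^{-l_w(x)}|J_w-LJ_w|(x).\end{aligned}\tag{2}$$

### 2.1. Performance Bound

We measure a comparator by its gap,

$$G(w)=\max_x\big(J_{P_w}(x)-J^*(x)\big).$$

The gap is at most quadratic in the Bellman error:

$$G(w)\le\tfrac12\max_TB_w(T)^2. \tag{3}$$

Indeed, on $\mathcal T_x$ the function $\log(P_w/P^*)$ telescopes to a constant plus $U(T)=\sum_{y\in T}(LJ_w-J_w)(y)$. Hence $\mathrm{KL}(P_w\|P^*)=\mathbb E_{P_w}U+\log\mathbb E_{P_w}e^{-U}$, and Hoeffding's lemma gives (3).

Let $\Gamma$ be a known number such that

$$Z_w(x)\le\Gamma Z_{w'}(x)\qquad\text{for all }x\in\mathcal X,\ w,w'\in\mathcal W. \tag{4}$$

One can always take $\Gamma=D/g$, and $\Gamma=1$ is valid when $Z_w$ does not depend on $w$.

A *query* at $x$ returns $q(x)$ and the successors of $x$, with their passive probabilities and features. We work in real arithmetic and call an exact solver that optimizes a linear function, or a ratio of linear functions with positive denominator, over $\mathcal W$ under convex quadratic constraints. Each such problem is a convex program after the Charnes–Cooper change of variables. The algorithm also receives a *baseline* $\bar P$. This is any stationary policy of finite cost whose transition probabilities we can evaluate, for example $P_0$.

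**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $K=10^{-7}/(\Gamma^2d)$. The number of queries, arithmetic operations and solver calls used by the algorithm in Figure 1 is polynomial in $d,H,A,\Gamma,\log(D/g),1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, it returns a policy $\widehat P$ that can be executed in expected polynomial time, satisfies $J_{\widehat P}(x_1)\le J_{\bar P}(x_1)$, and satisfies*

$$J_{\widehat P}(x_1)\le J_{P_w}(x_1)+\epsilon\qquad\text{for every }w\in\mathcal W\text{ with }G(w)\le K. \tag{5}$$

*On the same event, for any $R\ge J_{\bar P}(x_1)-J^*(x_1)$ and every $w\in\mathcal W$,*

$$J_{\widehat P}(x_1)-J_{P_w}(x_1)\le\epsilon+10^7\,\Gamma^2d\,R\,G(w). \tag{6}$$

The proof is in Appendix A. Below the threshold $K$, misspecification adds nothing to the bound, however small $\epsilon$ is. With $\bar P=P_{\widehat w}$, the policy $\widehat P$ also satisfies (2). Note that $\widehat P$ generally lies outside the family, and that $G$ is a maximum over states whereas the comparator terms in (2) are averages.

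**Example.** Let the states be $z$ and the binary strings of length at most $b$. The passive dynamics append a uniform bit, and complete strings lead to $z$. Only complete strings have a state cost, equal to their Hamming distance from an unknown $y\in\{0,1\}^b$. The optimal policy chooses each bit $y_t$ independently with probability $e/(1+e)$.

Take $d=2b$ and $\mathcal W=\{w:w_{t,0}+w_{t,1}=2,\ w_{t,\sigma}\ge1/2\}$. Set $\Psi(x,:)w=w_{t,\sigma}$ for a string of length $t$ ending in $\sigma$, and set $\Psi w=(w_{1,0}+w_{1,1})/2=1$ at $x_1$ and $z$. Then $\Gamma=1$ and the family contains $P^*$, so Theorem 1 gives an $\epsilon$-optimal policy. In contrast, for each $t<b$, the Bellman error $|\log w_{t,\sigma}|$ and the suboptimality of step $t$ cannot both be small. So for every comparator, the bound that (2) gives on $J_{P_{\widehat w}}(x_1)-J^*(x_1)$ is $\Omega(b)$.

No small set of features approximates all of these value functions. Suppose that $d'$ features admit, for every $y$, weights $w_y$ with $\|J_{w_y}-J^*\|_\infty\le\Delta$. Summing over complete strings,

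$$d'\ \ge\ \sum_y\frac{\Psi(y,:)w_y}{\sum_x\Psi(x,:)w_y}\ \ge\ e^{-2\Delta}\Big(\frac{2}{1+e^{-1}}\Big)^b .$$

For the first inequality, take an Auerbach basis $f_1,f_2,\dots$ of the feature span on complete strings in the $\ell_1$ norm. Then $\|f_i\|_1=1$, and every $f$ in the span satisfies $|f(y)|\le\|f\|_1\sum_i|f_i(y)|$.

### 2.2. The Algorithm

The algorithm maintains a convex set $V\subseteq\mathcal W$ of candidate weights. In each round it looks for a state from which the candidates disagree noticeably, but can all still be covered by one exploration policy. From that state, rejection sampling produces nearly optimal trajectories, and these yield a quadratic constraint on $w$. The parameters are

$$\theta=\tfrac1{100},\quad\eta=\Big(\frac{\min(\epsilon,K)}6\Big)^2,\quad k=\Big\lceil4\log_2\frac{4\sqrt A}\eta\Big\rceil,\quad M=\frac{4A\,2^{k/2}}\eta,$$

$$m=\Big\lceil\frac{2HA}K\Big\rceil,\qquad N=1+\Big\lfloor d\log_2\frac{HAD^4}{Kg^4}\Big\rfloor .$$

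The sample size $n$ is the least positive integer with $24NH^2n\,e^{-2n/M^4}\le\delta$. Since $M=O(A^2/\eta^3)$, all of these are polynomially bounded.

*Exploration.* For a successor $x'$ of $x$, let $l(x,x')$ and $u(x,x')$ be the minimum and maximum of $P_w(x,x')$ over $w\in V$, and let $s=u-l$. Define

$$\omega(x)=\sum_{x'}\frac{s(x,x')^2}{u(x,x')},\qquad\Omega(T)=\sum_{x\in T}\omega(x).$$

Fix any $w_0\in V$. The exploration policy is

$$\pi(x,x')=\frac{P_{w_0}(x,x')+s(x,x')^2/u(x,x')}{1+\omega(x)}\qquad\text{if }\omega(x)<\theta, \tag{7}$$

and is uniform on the successors otherwise. Let $\alpha(x)$ be the probability that a trajectory of $\pi$ from $x$ has $\Omega(T)\ge\theta$. These quantities are evaluated or estimated only at states the algorithm visits.

*Rejection sampling.* On $\mathcal T_x$, let $\rho(T)=(\pi(T)+\bar P(T))/2$. For $\lambda>0$, define

$$r(\lambda)=\mathbb E_{T\sim\rho}\min\Big(1,\frac{\gamma(T)}{\lambda\rho(T)}\Big),\qquad\nu(T)=\frac{\min(\rho(T),\gamma(T)/\lambda)}{r(\lambda)}. \tag{8}$$

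To sample from $\nu$, propose $T\sim\rho$ and accept it with probability $\min(1,\gamma(T)/(\lambda\rho(T)))$. Proposing from $\rho$ conditioned on a prefix gives a sample from $\nu$ conditioned on that prefix. Thus $\nu$ can be run as a policy, one transition at a time.

*Constraints.* Draw $T=(y_0,y_1,\dots)$ from $\nu$. At each nonterminal time $t$, draw $m$ next states from $\nu(\cdot\,|\,y_0,\dots,y_t)$ and let $\widetilde p_t$ be their empirical distribution. Let $\widehat p_t(x')$ be the point of $[l(y_t,x'),u(y_t,x')]$ nearest to $\widetilde p_t(x')$. With $\bar Z(y)=\max_{w\in\mathcal W}Z_w(y)$, define row vectors $f_{t,x'}$ and a $d\times d$ matrix $S_T$ by

$$f_{t,x'}=\frac{P_0(y_t,x')\Psi(x',:)-\widehat p_t(x')P_0(y_t,:)\Psi}{\bar Z(y_t)},\qquad S_T=\frac1{\max(1,\Omega(T))}\sum_{t,x'}\frac{f_{t,x'}^\top f_{t,x'}}{u(y_t,x')}. \tag{9}$$

> **Input:** starting state $x_1$, set $\mathcal W$, baseline $\bar P$, and the parameters above.
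>
> Initialize $V=\mathcal W$.
>
> **for** $i=1,\dots,N$ **do**
>
> 1. Define $\pi$ by (7) and set $x=x_1$.
> 2. *Search.* Draw $n$ trajectories of $\pi$ from $x$. For every state $y\ne x$ on them, estimate $\alpha(y)$ from $n$ new trajectories. If some estimate is at least $3/8$, move $x$ to that state and repeat this step.
> 3. *Calibrate.* Draw $n$ trajectories of $\rho$ from $x$. Choose $\lambda$ so that the sample estimate of $r(\lambda)$ equals $1/(8M)$, and define $\nu$ by (8).
> 4. If $x=x_1$, **return** $\nu$.
> 5. *Cut.* Let $S$ be the average of $n$ independent copies of $S_T$. Replace $V$ by $\{w\in V:w^\top Sw\le200K\}$. If the new set is empty, or as soon as this step exceeds $32MNn(1+mH)/\delta$ proposals, **return** $\bar P$.
>
> **end for**
>
> **return** $\bar P$.

*Figure 1. The Search-and-Cut Method for Total Cost Problems.* The equation in step 3 is piecewise linear in $1/\lambda$ and is solved by sorting.

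## 3. A Lower Bound

The factors $d$ and $\Gamma^2$ in the threshold are both necessary, even with unlimited computation and arbitrary output policies.

**Theorem 2.** *Let $b\ge5$ and $d\ge100b^2$ be integers, let $\Gamma\ge4$, and let $R\ge8b+\log(\Gamma^2d)$. There are $2^b$ problems, differing only in $q$, with the following properties.*

1. *They satisfy the assumptions of Section 2 with these $d$ and $\Gamma$, with $A=3$ and $H=b+1$, and with $D/g$ polynomial in $d,\Gamma,R$. Every trajectory has total state cost at most $R$.*
2. *Each problem has a comparator $w\in\mathcal W$ with $G(w)\le10^5b^2/(\Gamma^2d)$.*
3. *Suppose an algorithm makes at most $2^b/100$ queries in expectation on each problem, including those made while running its policy $\widehat P$ for one episode. Then on one of the problems, $\mathbb EJ_{\widehat P}(x_1)-J_{P_w}(x_1)\ge R/2$.*

The proof is in Appendix B. Take $\Gamma$ and $R$ polynomial in $d$, and let $b/\log d\to\infty$ slowly. It follows that no algorithm with polynomially many queries achieves (5) with a threshold asymptotically larger than $(\log d)^2/(\Gamma^2d)$. With $\bar P=P_0$, the same problems show that the coefficient $\Gamma^2dR$ in (6) is optimal up to the squared logarithm of the number of queries.

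## 4. Conclusions

In acyclic KL control, one can compete efficiently with a log-linear policy whose value function is a poor approximation, provided its gap is at most $c/(\Gamma^2d)$. For $\Gamma\ge4$, this threshold is tight up to a squared logarithm. We have not optimized the constants or the polynomial running time, and both are large. We leave open whether the logarithmic factor can be closed, whether a member of the family satisfying (5) can be found in polynomial time, and whether there is an average cost analogue.

## A. Proofs of Section 2

Theorem 1 follows from five lemmas about a single round, in which $V$ and $\pi$ are fixed. Call a state $x$ *safe* if a trajectory of $\pi$ from $x$ has probability at most $2^{-k}$ of visiting a state $y\ne x$ with $\alpha(y)>1/2$.

**Lemma 3.** *Let $w\in V$.*

*(a) If $\omega(x)<\theta$, then $\sum_{x'}P_w(x,x')^2/\pi(x,x')\le e^{6\omega(x)}$.*

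*(b) If $x$ is safe, then $\{T\in\mathcal T_x:P_w(T)>M\pi(T)\}$ has $P_w$-probability at most $\eta$.*

*Proof.* (a) Drop the arguments and put $p=P_{w_0}+s^2/u$, so that $\sum p=1+\omega$. We have $p\ge u-s+s^2/u\ge3u/4$ and $|P_w-p|\le2s$. Therefore

$$\sum\frac{P_w^2}\pi=(1+\omega)\Big(\sum\frac{(P_w-p)^2}p+1-\omega\Big)\le(1+\omega)\Big(1+\frac{13}3\omega\Big)\le e^{6\omega}.$$

(b) Write $T=(y_0,y_1,\dots)$, continued at $z$ after absorption. Let $\tau$ be the first $t\ge1$ at which either $\alpha(y_t)>1/2$ or $\sum_{1\le i<t}\omega(y_i)\ge2\theta k$. Set $\tau=\infty$ if there is no such time. Since $\omega(y)\ge\theta$ implies $\alpha(y)=1$, we have $\omega(y_i)<\theta$ for $1\le i<\tau$. Hence $\sum_{1\le i<\tau}\omega(y_i)\le(2k+1)\theta$.

To bound $\pi(\tau<\infty)$, divide $y_1,y_2,\dots$ into consecutive blocks, closing a block as soon as its sum of $\omega$ reaches $\theta$. Suppose $\tau<\infty$ and all these states have $\alpha\le1/2$. Each closed block then has sum below $2\theta$, and the remainder has sum below $\theta$, so at least $k$ blocks are closed. By the strong Markov property, a block that begins at $y$ is closed with conditional probability $\alpha(y)$. This case therefore has probability at most $2^{-k}$. As $x$ is safe,

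$$\pi(\tau<\infty)\le2\cdot2^{-k}.$$

Let $Y_t=\prod_{0\le i<\min(t,\tau)}P_w(y_i,y_{i+1})/\pi(y_i,y_{i+1})$, and let $Y$ be its final value. The first transition is either uniform or covered by (a), so $\mathbb E_\pi Y_1^2\le Ae^{6\theta}$. By (a), the process $Y_t^2\exp(-6\sum_{1\le i<\min(t,\tau)}\omega(y_i))$, $t\ge1$, is a supermartingale under $\pi$. Thus

$$\mathbb E_\pi Y^2\le Ae^{12\theta(k+1)}\le2A\,2^{k/2}.$$

The Cauchy–Schwarz inequality gives

$$P_w(\tau<\infty)=\mathbb E_\pi[Y\mathbf 1\{\tau<\infty\}]\le2\sqrt A\,2^{-k/4}\le\eta/2 .$$

Also $P_w(Y>M)\le\mathbb E_\pi Y^2/M\le\eta/2$. Since $Y=P_w(T)/\pi(T)$ when $\tau=\infty$, the claim follows. □

**Lemma 4.** *Suppose $x$ is safe and $r(\lambda)\le1/(4M)$. Then $J_\nu(x)\le J_{\bar P}(x)$. Moreover, $J_\nu(x)\le J_{P_w}(x)+\min(\epsilon,K)$ for every $w\in V$ with $G(w)\le1$.*

*Proof.* Write $r=r(\lambda)$. We first show that $\nu$ has the least cost among all distributions $P\le\rho/r$. Put $\varphi=\max(0,\log(\gamma/(\lambda\rho)))$, so that $\log(\nu/\gamma)=-\log(\lambda r)-\varphi$. Wherever $\varphi>0$, we have $\nu=\rho/r\ge P$. By (1),

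$$J_P(x)=\mathrm{KL}(P\|\nu)-\log(\lambda r)-\mathbb E_P\varphi\ \ge\ -\log(\lambda r)-\mathbb E_\nu\varphi=J_\nu(x).$$

Since $\rho/r\ge2M(\pi+\bar P)$, this applies to $P=\bar P$.

Next, let $P'$ be $P_w$ conditioned on $E=\{T:P_w(T)\le M\pi(T)\}$. Lemma 3 gives $p=P_w(E^c)\le\eta$. Hence $P'\le2M\pi\le\rho/r$, and so $J_\nu(x)\le J_{P'}(x)$. Splitting the divergence over $E$ and $E^c$ gives

$$\mathrm{KL}(P_w\|P^*)\ge(1-p)\,\mathrm{KL}(P'\|P^*)-\mathrm{ent}(p),$$

where the binary entropy satisfies $\mathrm{ent}(p)\le2\sqrt p$. As $\mathrm{KL}(P_w\|P^*)\le1$, we obtain

$$\mathrm{KL}(P'\|P^*)\le\frac{\mathrm{KL}(P_w\|P^*)+2\sqrt\eta}{1-\eta}\le\mathrm{KL}(P_w\|P^*)+6\sqrt\eta .$$

Finally, $6\sqrt\eta=\min(\epsilon,K)$, and (1) completes the proof. □

The next inequality keeps the horizon out of the threshold.

**Lemma 5.** *Let $\nu$ and $P$ be positive distributions on $\mathcal T_x$. Let $h_t$ be the distance $h$ between their next-state distributions given $y_0,\dots,y_t$. Then*

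$$\mathbb E_\nu\min\Big(1,\sum_th_t^2\Big)\le3h^2(\nu,P).$$

*Proof.* The geometric mean of the two next-state distributions has total mass $1-h_t^2/2$. Therefore $\sqrt{\nu(T)P(T)}\prod_t(1-h_t^2/2)^{-1}$ is a probability distribution on $\mathcal T_x$. The product is at least $1+\frac12\sum_th_t^2$, so

$$\sum_T\sqrt{\nu(T)P(T)}\sum_th_t^2\le2\Big(1-\sum_T\sqrt{\nu(T)P(T)}\Big)=h^2(\nu,P).$$

Now multiply the inequality $\nu\le2\sqrt{\nu P}+(\sqrt\nu-\sqrt P)^2$ by $\min(1,\sum_th_t^2)$ and sum over $T$. □

**Lemma 6.** *For every $w\in V$, we have $0\le w^\top S_Tw\le1$. Suppose also that $G(w)\le K$, that $x$ is safe, that $\alpha(x)\ge1/4$, and that $r(\lambda)\le1/(4M)$. Then*

$$\mathbb E[w^\top S_Tw]\le148K\qquad\text{and}\qquad\mathbb E_\nu\min(1,\Omega(T))\ge\theta/10 .$$

*Proof.* By (9) and (4),

$$f_{t,x'}w=\frac{Z_w(y_t)}{\bar Z(y_t)}\big(P_w(y_t,x')-\widehat p_t(x')\big),\qquad\frac1\Gamma\le\frac{Z_w(y_t)}{\bar Z(y_t)}\le1. \tag{10}$$

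Both $P_w(y_t,x')$ and $\widehat p_t(x')$ lie in $[l,u]$. Thus $(f_{t,x'}w)^2/u\le s^2/u$, which gives $w^\top S_Tw\le1$. For the same reason,

$$\frac{(f_{t,x'}w)^2}u\le4\Big(\sqrt{P_w(y_t,x')}-\sqrt{\widehat p_t(x')}\Big)^2\le4\Big(\sqrt{P_w(y_t,x')}-\sqrt{\widetilde p_t(x')}\Big)^2 .$$

Let $\nu_t=\nu(\cdot\,|\,y_0,\dots,y_t)$ and $h_t=h(\nu_t,P_w(y_t,:))$. The two bounds and the triangle inequality give

$$w^\top S_Tw\le8\min\Big(1,\sum_th_t^2\Big)+8\sum_th^2(\nu_t,\widetilde p_t).$$

By Lemma 4 and (1), $\mathrm{KL}(\nu\|P^*)\le2K$. Hence $h^2(\nu,P_w)\le2h^2(\nu,P^*)+2h^2(P_w,P^*)\le6K$. Conditionally on $T$,

$$\mathbb Eh^2(\nu_t,\widetilde p_t)\le\sum_{x'}\frac{\operatorname{Var}\widetilde p_t(x')}{\nu_t(x')}\le\frac Am .$$

Lemma 5 now yields $\mathbb E[w^\top S_Tw]\le144K+8HA/m\le148K$.

For the second claim, let $F=\{\Omega(T)\ge\theta\}$, so that $\pi(F)=\alpha(x)\ge1/4$. Stop the trajectory at the first $t$ with $\sum_{0\le i\le t}\omega(y_i)\ge\theta$, or at absorption. The stopped trajectory determines $F$, and its transitions leave states whose values of $\omega$ sum to less than $\theta$. By Lemma 3(a) and the supermartingale argument above, its likelihood ratio $Y$ between $P_w$ and $\pi$ has mean one and second moment at most $e^{6\theta}$ under $\pi$. Therefore

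$$|P_w(F)-\pi(F)|=|\operatorname{Cov}_\pi(Y,\mathbf 1_F)|\le\tfrac12\sqrt{e^{6\theta}-1}<\tfrac18 .$$

It follows that $\nu(F)\ge1/8-\sqrt{6K}\ge1/10$, which proves the claim. □

**Lemma 7.** *Suppose $V\subseteq\{w:\|w-c\|_\Lambda\le1\}$ with $\Lambda$ positive definite. Suppose the trajectories used in a cut have average $\min(1,\Omega(T))$ at least $\theta/20$. Then the new set $V$ lies in $\{w:\|w-c'\|_{\Lambda'}\le1\}$ for some $c'$, where*

$$\Lambda'=\Big(1-\frac1{2d}\Big)\Lambda+\frac1{2d}\cdot\frac S{200K}.$$

*Moreover, $\det\Lambda'\ge2\det\Lambda$ and $\|S\|\le4HAD^2/g^4$.*

*Proof.* The nonnegative quadratic

$$\Phi(w)=\Big(1-\frac1{2d}\Big)\|w-c\|_\Lambda^2+\frac1{2d}\cdot\frac{w^\top Sw}{200K}$$

is at most one on the new set. If $c'$ minimizes it over $\mathbb R^d$, then $\|w-c'\|_{\Lambda'}^2=\Phi(w)-\Phi(c')\le1$ on that set.

Fix $t$ and $x'$. Let $w^+$ and $w^-$ be points of the old set $V$ that attain $u(y_t,x')$ and $l(y_t,x')$. By (10),

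$$f_{t,x'}(w^+-w^-)\ge\frac{(u-\widehat p_t(x'))+(\widehat p_t(x')-l)}\Gamma=\frac s\Gamma .$$

Since $\|w^+-w^-\|_\Lambda\le2$, the Cauchy–Schwarz inequality gives $f_{t,x'}\Lambda^{-1}f_{t,x'}^\top\ge s^2/(4\Gamma^2)$. Summing gives $\operatorname{tr}(\Lambda^{-1}S_T)\ge\min(1,\Omega(T))/(4\Gamma^2)$, and hence $\operatorname{tr}(\Lambda^{-1}S)\ge1/(8000\Gamma^2)$.

We have $(1-\frac1{2d})^d\ge\frac12$, and $\det(I+X)\ge1+\operatorname{tr}X$ for positive semidefinite $X$. Therefore

$$\frac{\det\Lambda'}{\det\Lambda}\ge\frac12\Big(1+\frac{\operatorname{tr}(\Lambda^{-1}S)}{400dK}\Big)\ge\frac12\Big(1+\frac1{3.2\cdot10^6\,\Gamma^2dK}\Big)>2 .$$

Finally, $u(y_t,x')\ge P_0(y_t,x')g/D$, while $\widehat p_t(x')\le u(y_t,x')$ and $g\le\bar Z\le D$. These give $\|f_{t,x'}\|\le2u(y_t,x')D/g^2$. Each of the at most $HA$ terms in (9) thus has norm at most $4D^2/g^4$. □

*Proof of Theorem 1.* Each repetition of the search moves $x$ forward along a trajectory, so a round has at most $H$ search passes. The number of rounds and the number of proposals are capped. This proves the bound on the running time.

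If some $w\in\mathcal W$ has $G(w)\le K$, let $w^*$ minimize $J_{P_w}(x_1)$ among such $w$. The minimum exists by continuity and compactness.

*Concentration.* For the analysis, let the sampling in a cut finish even if the cap is exceeded. In each round, consider the following sample averages:

- each estimate of $\alpha$;
- in each search pass, the fraction of trajectories that visit some $y\ne x$ with $\alpha(y)>1/2$;
- the estimates of $r(\lambda_1)$ and $r(\lambda_2)$, where $r(\lambda_1)=1/(4M)$ and $r(\lambda_2)=1/(16M)$;
- in the cut, the average of $\min(1,\Omega(T))$ and, if $w^*\in V$, the average of $w^{*\top}S_Tw^*$.

The numbers $\lambda_1,\lambda_2$ exist because $r$ is continuous and nonincreasing, with limits one and zero. Given the past, each listed quantity is an average of $n$ independent, identically distributed variables in $[0,1]$. There are at most $6NH^2n$ of them. By Hoeffding's inequality and the choice of $n$, with probability at least $1-\delta/2$ all are within $1/M^2$ of their means. Note that $1/M^2$ is smaller than each of $1/8$, $2^{-k}$, $1/(16M)$, $K$ and $\theta/20$.

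On this event, the search moves only to states with $\alpha\ge1/4$. Its last pass sees no state $y\ne x$ with $\alpha(y)>1/2$, so it ends at a safe state. The estimate of $r$ is monotone, so calibration chooses $\lambda\in(\lambda_1,\lambda_2)$, and

$$\frac1{16M}\le r(\lambda)\le\frac1{4M}. \tag{11}$$

*Sampling time.* Given a prefix $\sigma$, a proposal is accepted with probability $r(\lambda)\nu(\sigma)/\rho(\sigma)$. Drawing one next state at every nonterminal prefix of $T\sim\nu$ therefore takes, in expectation,

$$\sum_\sigma\nu(\sigma)\frac{\rho(\sigma)}{r(\lambda)\nu(\sigma)}\le\frac H{r(\lambda)}$$

proposals. Under (11), running $\nu$ as a policy takes at most $16MH$ proposals in expectation, and a cut takes at most $16Mn(1+mH)$. By Markov's inequality, the probability that a round satisfying (11) exceeds its cap is at most $\delta/(2N)$. So with probability at least $1-\delta$, all the averages are accurate and no cap is exceeded. We work on this event.

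*Performance.* The output is either $\bar P$ or a policy $\nu$ constructed at $x_1$. Lemma 4 thus gives $J_{\widehat P}(x_1)\le J_{\bar P}(x_1)$. If $w^*$ does not exist, then (5) is vacuous.

Otherwise, suppose $w^*\in V$ before a cut. By Lemma 6 and concentration, $w^{*\top}Sw^*\le149K$, and the average of $\min(1,\Omega(T))$ is at least $\theta/20$. By induction, $w^*$ is never removed and Lemma 7 applies to every cut.

Start with $c=0$ and $\Lambda=I/D^2$. Every later $\Lambda$ is a convex combination of this matrix and matrices $S/(200K)$, so $\|D^2\Lambda\|\le HAD^4/(Kg^4)$. After $j$ cuts,

$$2^j\le\det(D^2\Lambda)\le\Big(\frac{HAD^4}{Kg^4}\Big)^d .$$

Hence $j<N$. The algorithm therefore returns at step 4, with $w^*\in V$. Lemma 4 gives $J_{\widehat P}(x_1)\le J_{P_{w^*}}(x_1)+\epsilon$, which is (5).

If $G(w)\le K$, then (6) follows from (5). If $G(w)>K$, then

$$J_{\widehat P}(x_1)-J_{P_w}(x_1)\le J_{\bar P}(x_1)-J^*(x_1)\le R\le RG(w)/K,$$

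which again gives (6). □

## B. Proofs of Section 3

*Proof of Theorem 2.* Put $a=3/(\Gamma-1)$, so that $a\le\min(1,4/\Gamma)$. Put $g=a/(2bR\Gamma^2d)$ and $\mu=\sqrt{12b^2/d}$, so that $g\le\mu\le1/2$.

*The problems.* The states are the strings over $\{-1,+1\}$ of length at most $b$, an exit state $x0$ for each string $x$ shorter than $b$, and $z$. The starting state is the empty string. For $|x|<b$ and $\sigma=\pm1$, set

$$P_0(x,x0)=\frac1{3+2a},\qquad P_0(x,x\sigma)=\frac{1+a}{3+2a}.$$

These probabilities are at least $1/5$ and $1/3$, respectively. Exit states and complete strings lead to $z$. In the problem indexed by $y\in\{-1,+1\}^b$, all exit states and all complete strings other than $y$ cost $R$. Every other state costs zero.

*The features.* Let $d'=\lfloor(d-1)/(2b)\rfloor\ge d/(4b)$. For the strings shorter than $b$, choose unit vectors $e_x\in\mathbb R^{d'}$ whose pairwise inner products are at most $\mu$ in absolute value. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^be^{-d'\mu^2/2}\le4^be^{-3b/2}<1$.

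Let $\mathcal W$ consist of the vectors $(1,\phi_0,\psi_0,\dots,\phi_{b-1},\psi_{b-1})$ with all $\phi_t,\psi_t$ in the unit ball of $\mathbb R^{d'}$, padded with zeros to length $d$. For $|x|=t<b$, put $F=1-\langle e_x,\psi_t\rangle+g$ and define $\Psi$ by

$$P_0(x,x0)\Psi(x0,:)w=F,\qquad P_0(x,x\sigma)\Psi(x\sigma,:)w=F+a\big(1+\sigma\langle e_x,\phi_t\rangle\big).$$

Set $\Psi w=1$ at $x_1$ and $z$. These expressions are linear in $w$, because its first coordinate is one, and they give $\Psi w\ge g$.

We have $Z_w(x)=3F+2a$ with $F\in[g,2+g]$, and $Z_w=1$ at all other states. So (4) holds with ratio at most $1+3/a=\Gamma$. Dividing $\Psi$ by $20$ and multiplying $\mathcal W$ by $20$ makes the row norms at most one, with $D=20\sqrt{1+2b}$. This proves the first property.

*The comparator.* In problem $y$, take $\psi_t=e_{y_{1:t}}$ and $\phi_t=y_{t+1}e_{y_{1:t}}$, before rescaling. Exit states and complete strings have only one successor, so $P_w$ is optimal there.

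Suppose $|x|<b$ and $x$ is not a prefix of $y$. Every trajectory from $x$ has state cost $R$, so $P^*=P_0$ on $\mathcal T_x$. Here $F\ge1/2$, $|F-1|\le2\mu$ and $|\langle e_x,\phi_t\rangle|\le\mu$. Hence

$$|P_w(x,x0)-P_0(x,x0)|=\frac{2a|F-1|}{(3F+2a)(3+2a)}\le a\mu .$$

Since

$$P_w(x,x\sigma)=\frac{1-P_w(x,x0)}2+\frac{\sigma a\langle e_x,\phi_t\rangle}{3F+2a},$$

the other two probabilities differ from their passive values by at most $2a\mu$. Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(P_w(x,:)\|P_0(x,:))\le45a^2\mu^2$. The exit probability is $F/(3F+2a)\ge1/7$. Both bounds hold at every extension of $x$ shorter than $b$, so $P_w$ visits at most seven such states in expectation. Thus

$$J_{P_w}(x)-J^*(x)\le315a^2\mu^2\le\frac{10^5b^2}{\Gamma^2d}.$$

Now suppose $x$ is a proper prefix of $y$, and let $T_y$ be the trajectory from $x$ through $y$. Along $T_y$ we have $F=g$, so $P_w$ leaves it with probability at most $g/a$ at each step. We have $\gamma(T_y)\ge3^{-b}$, and the other trajectories have total weight at most $e^{-R}$. Hence $-\log P^*(T_y)\le3^be^{-R}$. Every trajectory satisfies $P^*(T)\ge\gamma(T)\ge5^{-b}e^{-R}\ge e^{-2R}$. Consequently,

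$$J_{P_w}(x)-J^*(x)\le\mathbb E_{P_w}[-\log P^*(T)]\le3^be^{-R}+\frac{2Rbg}a\le\frac2{\Gamma^2d}.$$

This proves the second property. It also shows that $J_{P_w}(x_1)\le b\log3+1\le R/4$.

*The number of queries.* Draw $y$ uniformly. Compare the algorithm's run, including one episode of its policy, with a reference run that uses the same random choices on the problem in which every complete string costs $R$. The reference run is independent of $y$, and the two runs agree until $y$ is queried.

So the episode can pass through $y$ only if one of the following happens:

- the actual run makes more than $2^b/8$ queries;
- $y$ is among the first $2^b/8$ queries of the reference run;
- the episode of the reference run passes through $y$.

By Markov's inequality and independence, these events have probabilities at most $8/100$, $1/8$ and $2^{-b}$, which sum to less than $1/4$. Every episode that avoids $y$ has state cost $R$, and control costs are nonnegative. The average over $y$ of $\mathbb EJ_{\widehat P}(x_1)$ is therefore at least $3R/4$. For some $y$, we conclude that $\mathbb EJ_{\widehat P}(x_1)-J_{P_w}(x_1)\ge R/2$. □
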